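# A Short Proof of Consistency for Kernel Identification of Gaussian Wiener Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The inverse characteristic of a Wiener system can be recovered, up to a constant factor, by kernel regression of the input on the output. A short, self-contained proof of Greblicki's consistency theorem for this algorithm is given. The linear subsystem is finite-dimensional and asymptotically stable, the input and the disturbance are independent white Gaussian processes, the characteristic is continuous and one-to-one, and the output has a density. If the kernel $K$ is a bounded probability density with $xK(x)\to0$ as $|x|\to\infty$, and if $h(n)\to0$ and $nh(n)\to\infty$, the estimate converges in probability at almost every point where the output density is positive. Dependence is handled by one application of the Cauchy–Schwarz inequality to independent copies of the past. The original Lipschitz conditions and the condition $nh^2(n)\to\infty$ are not needed.**

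*Keywords*— **System identification, Wiener system, kernel regression, pointwise consistency, maximal correlation**

## I. Introduction

Kernel regression, due to Nadaraya [13] and Watson [14], is easy to analyze when the observations are independent. In a Wiener system, where a memoryless nonlinearity follows linear dynamics, the output has memory. When it serves as the regressor, the main task is to control covariances of kernel weights that become more and more concentrated.

Greblicki [6] observed that, for Gaussian signals, the regression of the input on the output is proportional to the inverse of the nonlinearity. He proved that the kernel estimate of this regression is consistent at almost every point where the output density is positive. For later work, see Greblicki [7], Greblicki and Pawlak [9], and, for correlated inputs, Lin and Wong [12].

The proof in [6] deletes the contribution of the remote past from the argument of the kernel and bounds the resulting change. This requires Lipschitz conditions on the kernel and on the characteristic. It also costs a factor $1/h(n)$, which is the origin of the restriction $nh^2(n)\to\infty$. The remaining kernel averages are controlled by an almost-everywhere convergence theorem for approximate identities and by a maximal function.

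Another route is through the maximal correlation of Gaussian variables, see Gebelein [5], Lancaster [11], Kolmogorov and Rozanov [10], and Arcones [1]. These results imply the variance bound that we need, but they contain the difficulty. They are usually proved by Hermite expansions. For a proof by tensorization and the central limit theorem, see Chang and Chen [2].

In this paper, we obtain the variance bound directly. The remote past enters the present through one small Gaussian summand. A Gaussian variable can be split into many independent copies of that summand and a remainder. The present is equally correlated with all these independent pasts, so it can be only weakly correlated with each. The idea behind this is not new: it is the simplest case of the inequality of Dembo, Kagan, and Shepp [3] for partial sums. We prove what we use of it in one line.

We also normalize by the mean kernel weight, as in Devroye [4] and Greblicki, Krzyżak, and Pawlak [8]. A lower bound on this mean then suffices, and the limits of the two kernel averages need not be found. Beyond elementary probability, the only result used without proof is Lebesgue's differentiation theorem.

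## II. Identification Problem

The system is described by

$$X_{n+1}=AX_n+bU_n,\qquad V_n=c^TX_n+Z_n,\qquad Y_n=m(V_n),\tag{1}$$

where $n$ runs over the integers. The input $\{U_n\}$ and the disturbance $\{Z_n\}$ are mutually independent sequences of independent zero-mean Gaussian variables, with variances $\sigma_u^2>0$ and $\sigma_z^2\ge0$. All eigenvalues of the matrix $A$ have modulus less than one, and the state is the stationary solution $X_n=\sum_{j\ge1}A^{j-1}bU_{n-j}$. This is the model of [6]. Whiteness of the input and normality of the disturbance are both used there in deriving the regression.

We assume that $m:R\to R$ is continuous and one-to-one, and that $Y_n$ has a density $f$. Consequently, $D=m(R)$ is an open interval, $m^{-1}$ is continuous on $D$, and $\sigma_v^2=\operatorname{var}V_n$ is positive. In [6], $m$ is in addition differentiable and Lipschitz of some order.

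Put

$$\lambda=\frac{E[U_0V_1]}{\sigma_v^2}=\frac{c^Tb\,\sigma_u^2}{\sigma_v^2}.$$

The variables $\xi=U_0-\lambda V_1$ and $V_1$ are jointly Gaussian and uncorrelated. Hence

$$U_0=\lambda V_1+\xi,\qquad \xi\text{ is independent of }V_1,\qquad E\xi=0,\qquad E\xi^2\le\sigma_u^2.\tag{2}$$

In particular, the regression of $U_0$ on $Y_1$ is

$$E[U_0\mid Y_1=y]=\lambda m^{-1}(y),\qquad y\in D.$$

This is the function to be recovered. The formula for $\lambda$ printed in [6] has $(c^Tb)^2$ in place of $c^Tb$, because a factor $c^Tb$ is left uncancelled in passing to equation (6) of that paper. The regression being estimated is the same.

## III. Nonlinear Subsystem Identification

The algorithm of [6] is

$$\mu_n(y)=\frac{\displaystyle\sum_{i=1}^nU_iK\!\left(\frac{y-Y_{i+1}}{h(n)}\right)}{\displaystyle\sum_{i=1}^nK\!\left(\frac{y-Y_{i+1}}{h(n)}\right)},\tag{3}$$

with $0/0$ read as $0$. We require of the Borel kernel that

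$$0\le K\le k<\infty,\qquad \int K(x)\,dx=1,\qquad xK(x)\to0\ \text{ as }|x|\to\infty,\tag{4}$$

and of the positive numbers $h(n)$ that

$$h(n)\to0,\qquad nh(n)\to\infty\quad\text{as }n\to\infty.\tag{5}$$

These conditions follow from (9)–(14) of [6], where $K$ is also Lipschitz, $|x|^{1+\varepsilon}K(x)\to0$ for some $\varepsilon>0$, and $nh^2(n)\to\infty$.

We call $y$ a Lebesgue point of $f$ if

$$\frac1r\int_{-r}^{r}|f(y+u)-f(y)|\,du\to0\quad\text{as }r\downarrow0.\tag{6}$$

Lebesgue's differentiation theorem states that, for integrable $f$, almost every $y\in R$ has this property, see Wheeden and Zygmund [15, Ch. 7]. "Almost every" always refers to the Lebesgue measure.

## IV. Convergence of the Algorithm

The following result contains Theorem 1 of [6].

*Theorem 1:* Let the system be as in Section II, and let (4) and (5) hold. Then

$$\mu_n(y)\to\lambda m^{-1}(y)\quad\text{as }n\to\infty\text{ in probability}$$

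at every Lebesgue point $y\in D$ of $f$ with $f(y)>0$. In particular, this holds at almost every $y\in R$ with $f(y)>0$.

*Proof:* The second claim follows from the first, since $f=0$ almost everywhere outside $D$. Fix $y$ as in the first claim and write

$$h=h(n),\qquad v=m^{-1}(y),\qquad w_i=K\!\left(\frac{y-Y_{i+1}}{h}\right),\qquad p_n=Ew_0 .$$

We first bound the mean weight from below. Choose $M$ with $\int_{-M}^MK(x)\,dx\ge1/2$. Then

$$\frac{p_n}{h}=\int K(x)f(y-hx)\,dx\ \ge\ \frac{f(y)}2-k\int_{-M}^M|f(y-hx)-f(y)|\,dx .$$

The last integral tends to zero by (6). Thus

$$p_n\ge hf(y)/4\ \text{ for large }n,\qquad\text{and so}\qquad np_n\to\infty.\tag{7}$$

Next, the weight concentrates at $V_1=v$, in the sense that

$$d_n:=\frac{E[(V_1-v)^2w_0]}{p_n}\to0.\tag{8}$$

Indeed, given $\delta>0$, continuity of $m^{-1}$ yields $\eta>0$ such that $|V_1-v|>\delta$ implies $|Y_1-y|\ge\eta$. Therefore

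$$d_n\le\delta^2+\frac{E(V_1-v)^2}{p_n}\,\sup_{|x|\ge\eta/h}K(x).$$

The supremum is $o(h)$ by (4). Hence (7) gives $\limsup d_n\le\delta^2$, which proves (8).

Now put

$$R_n=\frac1{np_n}\sum_{i=1}^n(U_i-\lambda v)w_i,\qquad S_n=\frac1{np_n}\sum_{i=1}^nw_i ,$$

so that $\mu_n(y)-\lambda m^{-1}(y)=R_n/S_n$ whenever $S_n>0$. By (2), $U_0-\lambda v=\lambda(V_1-v)+\xi$, with $\xi$ centered and independent of $(V_1,w_0)$. The Cauchy–Schwarz inequality then gives

$$ES_n=1,\qquad |ER_n|=\frac{|\lambda\,E[(V_1-v)w_0]|}{p_n}\le|\lambda|\sqrt{d_n}.\tag{9}$$

The $i$th terms of both sums are functions of $(U_i,V_{i+1})$. Lemma 1 in the Appendix, together with $w_0^2\le kw_0$, gives

$$\operatorname{var}S_n\le\frac{Ck}{np_n},\qquad \operatorname{var}R_n\le\frac{Ck\,E[(U_0-\lambda v)^2w_0]}{np_n^2}\le\frac{Ck(\lambda^2d_n+\sigma_u^2)}{np_n}.\tag{10}$$

By (7)–(10), $S_n\to1$ and $R_n\to0$ in mean square. The theorem follows. ■

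The exceptional set is also described in [6] in terms of the support of $f$. For differentiable $m$, as assumed there, the two descriptions agree. To see this, let $y=m(v)$ be a Lebesgue point and let $L>|m'(v)|$. For small $r$,

$$P\{|Y_1-y|\le r\}\ge P\{|V_1-v|\le r/L\}.$$

Dividing by $2r$ and letting $r\downarrow0$ shows that $f(y)>0$. Thus convergence holds at almost every point of $\overline D$, which is the support of the output distribution.

The same estimates yield a rate. We write $O_P(a_n)$ for a sequence that is bounded in probability after division by $a_n$.

*Corollary:* In addition to the assumptions of Theorem 1, let $K$ vanish outside a bounded interval and satisfy $\int xK(x)\,dx=0$. Let $f$ and $m^{-1}$ be twice differentiable at a point $y\in D$ with $f(y)>0$. Then

$$\mu_n(y)-\lambda m^{-1}(y)=O_P\!\left(h^2(n)+(nh(n))^{-1/2}\right),$$

which is $O_P(n^{-2/5})$ for $h(n)$ proportional to $n^{-1/5}$.

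*Proof:* Since $f$ is continuous at $y$, (6) holds. The function $q(z)=(m^{-1}(z)-v)f(z)$ satisfies $q(y+u)=q'(y)u+O(u^2)$ as $u\to0$. Hence, by (2) and (7),

$$ER_n=\frac{\lambda h}{p_n}\int q(y-hx)K(x)\,dx=O(h^2).$$

By (7), (8), and (10), $\operatorname{var}R_n=O(1/(nh))$. It remains to recall that $S_n\to1$ in probability. ■

The corresponding rate obtained in [6] is $O_P(n^{-1/3})$.

## V. Final Remarks and Conclusion

The proof treats the two subsystems separately. The dynamics enter the variance only through the constant $C$ of Lemma 1, which depends on neither the characteristic, the kernel, nor the bandwidth. The characteristic enters through the continuity of its inverse and the positivity of the output density. Given Lemma 1, the argument is the one that would be used for independent observations.

Compared with [6], we need no smoothness estimate for the kernel or the characteristic, no convergence theorem for approximate identities, and no maximal function. Compared with the route through maximal correlation, we need no orthogonal expansion and no limit theorem. The price is a factor $\sqrt2$ in (13) below, which has no effect on the result.

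The contribution claimed here is the proof. We claim no priority for the weaker hypotheses or for the Corollary, both of which could also be derived from the Gaussian inequalities cited in Section I. Our detailed comparison is with [6] and with that route. The works [7], [9], and [12] are cited as background.

## Appendix

*Lemma 1:* For the system of Section II, there is a constant $C$, depending only on $A,b,c,\sigma_u,\sigma_z$, such that

$$\operatorname{var}\left(\sum_{i=1}^n\psi(U_i,V_{i+1})\right)\le Cn\,E\psi^2(U_0,V_1)\tag{11}$$

for every $n$ and every Borel function $\psi$ for which the right-hand side is finite.

*Proof:* Write $\psi_i=\psi(U_i,V_{i+1})$. We may assume $E\psi_0=0$, since centering leaves the left-hand side of (11) unchanged and does not increase the right-hand side. Fix a lag $i\ge1$. By (1),

$$V_{i+1}=c^Tb\,U_i+Q+T,\qquad Q=Z_{i+1}+\sum_{j=1}^{i-1}c^TA^{i-j}b\,U_j,\qquad T=c^TA^iX_1.\tag{12}$$

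The pair $(\psi_0,T)$ is a function of $Z_1,U_0,U_{-1},\dots$, so $U_i$, $Q$, and $(\psi_0,T)$ are independent. Both $Q$ and $T$ are centered Gaussian. Put

$$t_i^2=\operatorname{var}T,\qquad s^2=\operatorname{var}Q+t_i^2=\sigma_v^2-(c^Tb)^2\sigma_u^2 ,$$

and note that $s$ does not depend on $i$.

If $t_i=0$, then $\psi_i$ is independent of $\psi_0$, and $E[\psi_0\psi_i]=0$. Otherwise, let $N=\lfloor s^2/t_i^2\rfloor$. Since $s^2/t_i^2\ge1$, we have $N\ge s^2/(2t_i^2)$. Take, all independent of one another,

- $N$ copies $(\psi_0^{(1)},T^{(1)}),\dots,(\psi_0^{(N)},T^{(N)})$ of $(\psi_0,T)$;
- a copy $U$ of $U_i$;
- a centered Gaussian variable $G$ with variance $s^2-Nt_i^2\ge0$.

Define

$$\Psi=\psi\big(U,\ c^Tb\,U+G+T^{(1)}+\dots+T^{(N)}\big).$$

For each $l$, the variable $G+\sum_{j\ne l}T^{(j)}$ is centered Gaussian with variance $s^2-t_i^2$, as is $Q$. It is also independent of $U$ and the $l$th copy. Comparison with (12) shows that, *for every $l$*, the pair $(\psi_0^{(l)},\Psi)$ has the distribution of $(\psi_0,\psi_i)$. Since the $\psi_0^{(l)}$ are independent and centered, the Cauchy–Schwarz inequality gives

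$$N\,|E[\psi_0\psi_i]|=\left|E\left[\Psi\sum_{l=1}^N\psi_0^{(l)}\right]\right|\le\sqrt N\,E\psi_0^2 .$$

Hence

$$|E[\psi_0\psi_i]|\le\frac{\sqrt2\,t_i}{s}\,E\psi_0^2.\tag{13}$$

The numbers $t_i\le\|c\|\,\|A^i\|\,(E\|X_1\|^2)^{1/2}$ are summable, because the eigenvalues of $A$ have modulus less than one. By stationarity, the variance in (11) is at most $n\big(E\psi_0^2+2\sum_{i\ge1}|E[\psi_0\psi_i]|\big)$. So (11) holds with

$$C=1+\frac{2\sqrt2}{s}\sum_{i\ge1}t_i$$

if $s>0$. If $s=0$, all $t_i$ vanish and it holds with $C=1$. ■
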